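# DECIDABILITY OF THE p-RADIUS OF MATRICES FOR RATIONAL p

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-radius of a finite set of matrices is given by an algebraic formula when p is an even integer, and also when p is an integer and the matrices share an invariant cone. Jungers and Protasov asked whether, in the remaining cases, an algorithm can decide if the p-radius is less than one, or at most one. We settle both questions for every rational p > 0. For matrices with rational entries, each problem is decidable if and only if p is an even integer. For rational matrices with a common invariant cone, each is decidable if and only if p is an integer. Undecidability already holds for two matrices whose size depends only on p. The proof constructs infinite sums of pth powers in which all irrational contributions cancel. Some hypothesis on p is necessary: both problems are decidable for a dense set of computable exponents p ≥ 1. As an application, we show that comparing the affinity dimension of rational, possibly singular, matrices with a fixed positive rational number is undecidable.

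**Key words.** p-radius, joint spectral radius, undecidability, mean stability, rational series, affinity dimension

**AMS subject classifications.** 15A60, 03D35, 68Q45, 93E15, 28A80

## 1. Introduction.

Let $\mathcal M=\{A_1,\dots,A_m\}$ be a family of $d\times d$ matrices, possibly with repetitions, and let $\mathcal M^k$ be the family of their $m^k$ products of length $k$. For $p>0$, the *p-radius* of $\mathcal M$ is

$$
\rho_p(\mathcal M)=\lim_{k\to\infty}\Big[m^{-k}\sum_{B\in\mathcal M^k}\|B\|^p\Big]^{1/(pk)}. \tag{1.1}
$$

This quantity goes back to Wang [18] and Jia [6]. Many of its applications depend only on its position relative to 1. The inequality $\rho_p<1$ expresses the $p$th mean stability of a randomly switched linear system [12]. It also governs the $L_p$-convergence of subdivision schemes [6] and the $L_p$-solvability of self-similarity equations [14].

In two situations this inequality can be tested exactly. Suppose that $p$ is an even integer, or that $p$ is an integer and the matrices share an invariant cone (closed, convex, pointed, and with nonempty interior). Then

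$$
\rho_p(\mathcal M)^p=\rho\Big(\frac1m\sum_{A\in\mathcal M}A^{\otimes p}\Big), \tag{1.2}
$$

where $\rho$ is the usual spectral radius; see [13, 20] and [7, Theorem 2.4]. Jungers and Protasov [7, Open Questions 1 and 2] asked whether $\rho_p<1$ and $\rho_p\le1$ are decidable in the other cases. Our main result is that, among rational exponents, formula (1.2) marks the exact limit of decidability.

THEOREM 1.1. *Fix a rational number $p>0$. Consider the problems of deciding, for a finite family $\mathcal M$ of matrices with rational entries, whether $\rho_p(\mathcal M)<1$ and whether $\rho_p(\mathcal M)\le1$.*

(i) *Each problem is decidable if and only if $p$ is an even integer.*

(ii) *Restricted to families with a common invariant cone, each problem is decidable if and only if $p$ is an integer.*

*In all the undecidable cases, the problem remains undecidable for pairs of matrices of a size depending only on $p$. In* (ii) *one may take the cone of positive semidefinite matrices.*

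One might expect the same statement for all real $p$. This is false.

THEOREM 1.2. *Every open interval in $[1,\infty)$ contains a computable number $p$ for which both problems are decidable on all finite families of rational matrices.*

Most earlier work concerns approximation. The paper [7] gives convergent two-sided bounds for matrices with an invariant cone, and proves NP-hardness when $p$ is part of the input. Morris [10] showed that the p-radius of any family can be approximated to any prescribed accuracy; see [11, 12] for other methods. He also raised the possibility that comparing the affinity dimension with $1/2$ is undecidable [10, section 2.5]. We confirm this in section 5.

On the negative side, Blondel and Tsitsiklis [2] proved that $\rho_\infty\le1$ is undecidable. The closest published results for finite exponents concern $p=1$. Protasov [15] related the existence of an invariant cone to an equality involving the 1-radius, and showed that this existence is undecidable. Kiefer [8] proved that one cannot decide whether the $\ell_1$-distance between two hidden Markov models exceeds a given rational number. With the rank-one device of [2], his argument gives the undecidability of $\rho_1\le1$. These results exploit the fact that $|t|\ge t$, with equality exactly when $t\ge0$.

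A general exponent calls for a different mechanism. Since $\rho_p$ can be approximated, the whole difficulty lies in the instances with $\rho_p=1$, so a proof must produce many exact equalities. For odd $p$ the function $|t|^p$ is piecewise polynomial, and Kronecker powers reduce every fraction with odd numerator to that case. For $p=4/3$, however, the only integer exponents reached by Kronecker powers are even, and hence decidable. We therefore need infinite sums of radicals that are exactly rational.

We obtain them in three steps. First, we find a positive combination of $p$th powers that equals a polynomial, plus or minus the indicator function of zero, plus a small error. Second, we write this error as a sum over certificates, each of which is verified by one more test for zero. Third, we use these new tests to cancel the error. They have errors of their own, which are cancelled in the same way. The infinite cascade converges, and finitely many matrices generate all of it.

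Section 2 reduces the problem to sums of $p$th powers, and section 3 contains the construction. Theorems 1.1 and 1.2 are proved in section 4. The matrices that we construct are singular and may have negative entries.

## 2. Rational series and the p-radius.

In this section we show how to compare a sum of $p$th powers with a rational number by means of the p-radius of a pair. In sections 2 and 3 we write $p=a/b$ with positive integers $a,b$. Norms are Euclidean unless otherwise stated.

A *series* is a function on the words over a finite alphabet. Let $\mathbb K$ be $\mathbb Q(i)$, $\mathbb Q$, or the set $\mathbb Q_+$ of nonnegative rationals. A series is *$\mathbb K$-rational* if it has a representation

$$
f(w)=u^TA_wv,\qquad A_w=A_{w_1}\cdots A_{w_n}\quad\text{for } w=w_1\dots w_n,
$$

with all entries in $\mathbb K$. A $\mathbb Q_+$-rational series will be called a *weight*. We use the following standard facts [1].

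- Indicator functions of regular languages are weights. So are the number of occurrences of a letter and the value of a string of digits in a fixed base.
- The $\mathbb K$-rational series are closed under $\mathbb K$-linear combinations, pointwise products, and composition with morphisms of free monoids. They are also closed under the Cauchy product $(f\cdot g)(w)=\sum_{w=w'w''}f(w')g(w'')$, and under the star $f^*=\sum_{k\ge0}f^{\cdot k}$ when $f$ vanishes on the empty word.
- Every $\mathbb Q$-rational series is a difference of two weights.
- Over a field one can compute a minimal representation. In it, the vectors $A_wv$ span the whole space and the vectors $u^TA_w$ span its dual.
- If $f$ is $\mathbb Q$-rational, then $\sum_w f(w)t^{|w|}\in\mathbb Q(t)$. Hence, by Abel's theorem, $\sum_wf(w)$ is rational whenever it converges absolutely.

The first lemma is a form of the usual encoding of a family by two matrices.

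LEMMA 2.1. *From a family $\mathcal A$ of $m=2^k\ge2$ matrices of size $d$ over $\mathbb Q(i)$, one can construct a pair of rational matrices of size $2(m-1)d$ whose p-radius is $\rho_p(\mathcal A)^{1/k}$.*

*Proof.* Index $\mathcal A$ by the binary words of length $k$. Take the direct sum of copies of $\mathbb C^d$ indexed by the binary words $t$ with $|t|<k$, and write $(t,x)$ for the vector $x$ in copy $t$. For $j=0,1$ put

$$
B_j(t,x)=\begin{cases}(tj,\,x),&|t|<k-1,\\ (\varnothing,\,A_{tj}x),&|t|=k-1.\end{cases}
$$

Let $y$ be a binary word of length $kn$. The product $B_{y_{kn}}\cdots B_{y_1}$ maps copy $t$ into a single copy by the matrix $A_{s_n}\cdots A_{s_1}$, where $s_1\dots s_n$ is the prefix of length $kn$ of $ty$. As $y$ varies, each sequence $(s_1,\dots,s_n)$ occurs exactly once if $t$ is empty, and at most $m$ times otherwise.

Thus the sums of $\|\cdot\|^p$ over $\{B_0,B_1\}^{kn}$ and over $\mathcal A^n$ agree up to factors bounded independently of $n$. Both sums have $m^n$ terms, which gives the stated radius. Finally, identify $\mathbb C$ with $\mathbb R^2$, which preserves norms. □

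The next result uses rank-one matrices to restart a product, as in [2].

PROPOSITION 2.2. *Fix a weight $\omega$ and an integer $n$. There exist an integer $d$ and an algorithm with the following property. Its input is a rational number $P>0$ and a representation of dimension at most $n$ of a $\mathbb Q(i)$-rational series $f$ such that*

$$
0<S:=\sum_w\omega(w)|f(w)|^p<\infty .
$$

*Its output is a pair $\mathcal M$ of rational $d\times d$ matrices with $\operatorname{sign}(\rho_p(\mathcal M)-1)=\operatorname{sign}(S-P)$.*

*Proof.* We first absorb the weight. Regard the representation of $\omega$ as a finite graph with labelled edges carrying positive rational numbers. Place the initial and final coefficients on unlabelled edges from a source and to a sink. Then $\omega(w)$ is the sum, over source-to-sink paths labelled $w$, of the products of the numbers on the edges.

Every positive rational is a finite sum of $a$th powers of positive rationals. After splitting edges into parallel edges, we may therefore assume that each edge $g$ carries a number $r_g^a$ with $r_g\in\mathbb Q_+$. Take the edges as a new alphabet. For a source-to-sink path $\pi=g_1\dots g_l$ with label $w$, put $h(\pi)=f(w)\prod_j r_{g_j}^b$. Put $h=0$ on all other words. Then $h$ is $\mathbb Q(i)$-rational and $\sum|h|^p=S$. Its alphabet is fixed, and its dimension is bounded in terms of $\omega$ and $n$.

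Compute a minimal representation $h(w)=u^TA_wv$. The entries of $A_w$ are fixed linear combinations of the values $h(swt)$, with $s,t$ in a finite set of words. Hence $\sum_w\|A_w\|^p<\infty$. In particular $\sum_{|w|=l}\|A_w\|^p<1$ for some $l\ge1$. By submultiplicativity, the power series

$$
U_0=\sum_w\|A_w\|^pt^{|w|},\quad U_1=\sum_w\|A_wv\|^pt^{|w|},\quad U_2=\sum_w\|u^TA_w\|^pt^{|w|},\quad H=\sum_w|h(w)|^pt^{|w|}
$$

all have radius of convergence greater than 1.

By the Hilbert–Waring theorem [5], every positive integer is a sum of $G$ $a$th powers of nonnegative integers, where $G$ depends only on $a$. Clearing denominators, we can compute $c_1,\dots,c_G\in\mathbb Q_+$ with $\sum_jc_j^a=1/P$. Let $\mathcal A$ consist of the matrices of the representation of $h$ together with the matrices $c_j^b\,vu^T$. Splitting each product at its factors of the second kind, we get, for $t>0$,

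$$
\sum_{l\ge0}t^l\sum_{B\in\mathcal A^l}\|B\|^p=U_0(t)+\frac tP\,U_1(t)U_2(t)\sum_{j\ge0}\Big(\frac{tH(t)}P\Big)^j .
$$

The function $tH(t)$ is continuous and strictly increasing near $t=1$, and $H(1)=S$. So the radius of convergence $R$ of the left-hand side satisfies $\operatorname{sign}(1-R)=\operatorname{sign}(S-P)$.

Add zero matrices until $\mathcal A$ has $2^k$ members, with $k$ a fixed multiple of $a$. Then multiply all members by the integer $2^{k/p}$. The resulting family has p-radius $R^{-1/p}$. Apply Lemma 2.1, and add zero rows and columns to reach a size independent of the input. □

## 3. An exact identity for sums of pth powers.

In this section we prove the following identity, which is the core of the paper. We write $\mathbb N=\{0,1,\dots\}$ and $|\nu|=\nu_1+\dots+\nu_m$ for $\nu\in\mathbb N^m$.

THEOREM 3.1. *Let $p>0$ be rational and not an even integer. Let $D\in\mathbb Z[e,\nu_1,\dots,\nu_m]$ and $\sigma_0\in\{\pm1\}$. There exist a weight $\omega$, a series $f_e$ that is a polynomial in $e$ with $\mathbb Q(i)$-rational series as coefficients, and a polynomial $P\in\mathbb Q[e]$ such that, for every $e\in\mathbb N$,*

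$$
\sum_w\omega(w)|f_e(w)|^p=P(e)+\sigma_0\sum_{\nu\in\mathbb N^m:\ D(e,\nu)=0}2^{-|\nu|}. \tag{3.1}
$$

*Moreover, both $P(e)$ and the left-hand side are positive.*

### 3.1. An approximate test for zero.

The next lemma is the only place where we use that $p$ is not an even integer. Three features matter: the coefficients are positive, both signs $\sigma$ are available, and the degree of the polynomials does not depend on $J$. The convexity argument is the one used for positive quadrature formulas [17]. Obtaining cancellation from a mean value property is in the spirit of Wolff's series [19].

LEMMA 3.2. *Let $p=a/b$ be different from an even integer, let $J\ge1$, and let $\sigma\in\{\pm1\}$. There exist finitely many positive rationals $c_k$ and nonreal numbers $z_k\in\mathbb Q(i)$ such that the function*

$$
\Phi_\sigma(\xi)=\sum_kc_k\,\big|(\xi-z_k)(\xi-i)^{2b-1}\big|^p \tag{3.2}
$$

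*satisfies, with $C_\sigma=\sum_kc_k>0$,*

$$
\Phi_\sigma(0)=C_\sigma+\sigma,\qquad \Phi_\sigma(\xi)=C_\sigma(1+\xi^2)^a+\eta_\sigma(1/\xi)\quad\text{for real $\xi$ with $|\xi|$ large.} \tag{3.3}
$$

*Here $\eta_\sigma\in x^J\mathbb Q[[x]]$ is a convergent power series that is algebraic over $\mathbb Q(x)$.*

*Proof.* For $z\in\mathbb C$ and real $x$, let

$$
G_z(x)=\Big(\frac{|1-zx|^2}{1+x^2}\Big)^{p/2},
$$

with Taylor series $1+\sum_{j\ge1}g_j(z)x^j$ at 0. Each $g_j$ is a polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$ with rational coefficients. For real $\xi\ne0$,

$$
\big|(\xi-z)(\xi-i)^{2b-1}\big|^p=(1+\xi^2)^a\,G_z(1/\xi),
$$

and for $\xi=0$ the left-hand side equals $|z|^p$. Put $L=J+2a$ and

$$
\Lambda(z)=\big(g_1(z),\dots,g_{L-1}(z),\,|z|^p-1\big)\in\mathbb R^L .
$$

Let $\mathcal Z$ be the set of nonreal numbers of the form $\zeta^{2b}$ with $\zeta\in\mathbb Q(i)$. It is dense in $\mathbb C$. Also $\Lambda(\mathcal Z)\subset\mathbb Q^L$, because $|\zeta^{2b}|^p=|\zeta|^{2a}$. Let $\mathcal K$ be the convex cone generated by $\Lambda(\mathcal Z)$. We claim that $(0,\dots,0,\pm1)\in\mathcal K$.

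Let $\lambda$ be a linear functional that is nonnegative on $\mathcal K$. By continuity, $\lambda(\Lambda(z))\ge0$ for all $z\in\mathbb C$. Fix a nonreal $z$, and compose the positive definite quadratic form $(s,t)\mapsto|s-zt|^2$ on $\mathbb R^2$ with the rotation by an angle $\theta$. The result can be written as $m_\theta|s-z_\theta t|^2$, where $m_\theta>0$ and $z_\theta$ depend continuously on $\theta$, and $z_0=z$. By rotation invariance and homogeneity, there is a constant $\kappa$ such that

$$
\int_0^{2\pi}m_\theta^{p/2}\,|s-z_\theta t|^p\,d\theta=\kappa\,(s^2+t^2)^{p/2}.
$$

Taking $(s,t)=(1,x)$ and $(s,t)=(0,1)$ gives

$$
\int_0^{2\pi}m_\theta^{p/2}G_{z_\theta}(x)\,d\theta=\kappa=\int_0^{2\pi}m_\theta^{p/2}|z_\theta|^p\,d\theta .
$$

Since $z_\theta$ is bounded, we may compare Taylor coefficients at $x=0$. This yields

$$
\int_0^{2\pi}m_\theta^{p/2}\Lambda(z_\theta)\,d\theta=0 .
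$$

The continuous nonnegative function $\theta\mapsto\lambda(\Lambda(z_\theta))$ must therefore vanish. Thus $\lambda(\Lambda(z))=0$ for all nonreal $z$, and by continuity for all $z$. As $p$ is not an even integer, $|z|^p$ is not a polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$. So the last coordinate of $\lambda$ is zero.

We have shown that every functional nonnegative on $\mathcal K$ vanishes on $\mathcal K$ and at $(0,\dots,0,1)$. By separation, the closure of $\mathcal K$ is a linear subspace containing that vector. A convex set has the same relative interior as its closure, so $\mathcal K$ is this subspace. The claim follows.

Write $(0,\dots,0,\sigma)=\sum_kc_k\Lambda(z_k)$ with $z_k\in\mathcal Z$ and $c_k\ge0$. This linear system has rational data, so the $c_k$ can be chosen rational. Discard those that vanish. The last coordinate gives $\Phi_\sigma(0)=C_\sigma+\sigma$. The other coordinates show that $\sum_kc_kG_{z_k}-C_\sigma$ is divisible by $x^L$. Hence

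$$
\eta_\sigma(x)=x^{-2a}(1+x^2)^a\Big(\sum_kc_kG_{z_k}(x)-C_\sigma\Big)
$$

is divisible by $x^J$ and satisfies (3.3). It is algebraic because $G_{z_k}^{2b}\in\mathbb Q(x)$. □

### 3.2. Certificates for the error.

We now express $-\eta_\sigma(1/\xi)$ as a weighted count of exact tests for zero. The total weight must be small, even when the tests that fail are included.

We use the following theorem of Furstenberg [4]; see also Denef and Lipshitz [3]. If $\sum_j\vartheta_jx^j\in\mathbb Q[[x]]$ is algebraic over $\mathbb Q(x)$, then there is $R\in\mathbb Q(s,t)$, regular at the origin, whose coefficient of $s^jt^j$ is $\vartheta_j$ for every $j$.

For a word $\mu$ over $\{1,2,3\}$, let $|\mu|_j$ be the number of occurrences of $j$, and let $y^\mu=y_1^{|\mu|_1}y_2^{|\mu|_2}y_3^{|\mu|_3}$. Call $\mu$ *balanced* if $|\mu|_1=|\mu|_2$.

LEMMA 3.3. *Let $\vartheta\in x^J\mathbb Q[[x]]$ be algebraic. There is a $\mathbb Q$-rational series $F$ such that, for all sufficiently small $y_1,y_2,y_3\ge0$,*

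$$
\vartheta\Big(\frac{y_1y_2}{1-y_3}\Big)=\sum_{\mu\ \mathrm{balanced},\ |\mu|\ge J}F(\mu)\,y^\mu , \tag{3.4}
$$

*and the sum converges absolutely.*

*Proof.* Take $R$ as above. The rational function $R(y_1/(1-y_3),y_2)$ is regular at the origin, so it equals $V/(1-W)$ for polynomials $V,W$ over $\mathbb Q$ with $W(0)=0$. Replace each monomial of $V$ and $W$ by a word with the same letter counts, and put $F=V\cdot W^*$. Then, as formal power series,

$$
\sum_\mu F(\mu)y^\mu=R\Big(\frac{y_1}{1-y_3},\,y_2\Big).
$$

Keep only the monomials that have equal degrees in $y_1$ and $y_2$. On the right we obtain $\sum_j\vartheta_j(y_1y_2)^j(1-y_3)^{-j}$, which has no monomial of total degree less than $J$. This proves (3.4) formally. Both sides converge absolutely near the origin, since $F(\mu)$ and $\vartheta_j$ grow at most exponentially. □

From now on we fix

$$
J=24a+6,
$$

together with the functions $\Phi_\sigma,\eta_\sigma$ of Lemma 3.2 for $\sigma=\pm1$. Apply Lemma 3.3 to the four series $\vartheta(x)=-\eta_\sigma(sx)$, where $\sigma,s\in\{\pm1\}$. Write the resulting series as differences of weights:

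$$
F_{\sigma,s}=F^{+1}_{\sigma,s}-F^{-1}_{\sigma,s}.
$$

Choose $K\ge1$ such that $F^\tau_{\sigma,s}(\mu)\le K^{|\mu|}$ for all signs and all nonempty $\mu$.

Only now do we choose a large power of two, $B_0$, and put $N=B_0^2$. We require that

$$
B_0\ge 4J^2+112,\qquad B_0\ge1152\,(12K)^J, \tag{3.5}
$$

that (3.3) hold for $|\xi|\ge N$, and that the four identities (3.4) hold on $[0,4/B_0]^3$.

DEFINITION 3.4. *Let $X$ be a positive multiple of $N$, and let $B\ge B_0$ be the power of two with $B^2\le X<4B^2$. A* block *of scale $B$ is a triple of integers $\beta=(X,q,r)$ with $0\le q<2B$ and $0\le r<X$. It is* exact *if $qX+r=B^3$. We put*

$$
y(\beta)=\big(q/B^2,\ 1/B,\ r/B^3\big)\in[0,4/B]^3 .
$$

There are at most $32B^5$ blocks of scale $B$. By Euclidean division, each $X$ occurs in a unique exact block, and for that block

$$
\frac{y_1y_2}{1-y_3}=\frac q{B^3-r}=\frac1X. \tag{3.6}
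$$

We write a block of scale $2^j$ as a word of length $j+1$ whose letters are triples of digits. We use base 4 for $X$ and $r$, and base 2 for $q$. The blocks then form a regular language. On it, $X,q,r,B$ and the coordinates of $y(\beta)$ are weights.

DEFINITION 3.5. *A* certificate *is a word $\gamma=s\,\mu_1\beta_1\dots\mu_n\beta_n$ with $n\ge1$. Here $s\in\{\pm1\}$, each $\beta_k=(X_k,q_k,r_k)$ is a block of some scale $B_k$, and the $\mu_k$ are words over $\{1,2,3\}$ with*

$$
|\mu_1|=\dots=|\mu_{n-1}|=J,\qquad J\le|\mu_n|<2J .
$$

*Each $\mu_k$ is treated as a single letter of $\gamma$. With $\mu=\mu_1\dots\mu_n$ and $\sigma,\tau\in\{\pm1\}$, we define*

$$
\Delta(\gamma)=(|\mu|_1-|\mu|_2)^2+(q_1X_1+r_1-B_1^3)^2+\sum_{k<n}\|\beta_k-\beta_{k+1}\|^2,
$$

$$
T_\gamma(\xi)=\big(N\Delta(\gamma)+1\big)(\xi-sX_1)+N\Delta(\gamma),
$$

$$
\omega_{\sigma,\tau}(\gamma)=F^\tau_{\sigma,s}(\mu)\prod_{k=1}^ny(\beta_k)^{\mu_k}.
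$$

The certificates form a regular language, and we extend all functions by zero outside it. Each $\omega_{\sigma,\tau}$ is a weight. Indeed, for each $s$ its first factor is a weight composed with a morphism, and the product over $k$ is the star of a weight.

The series $\Delta$ is $\mathbb Q$-rational. Its first two terms are polynomials in rational series. Its last term is the Cauchy product of the indicator of a prefix, a rational series that reads two consecutive blocks, and the indicator of a suffix. Consequently, both coefficients of the affine map $T_\gamma$ are $\mathbb Q$-rational series. Note also that $T_\gamma$ maps $N\mathbb Z$ into itself.

PROPOSITION 3.6. *For $\sigma\in\{\pm1\}$ and $\xi\in N\mathbb Z$,*

$$
\sum_{\tau=\pm1}\ \sum_{\gamma:\ T_\gamma(\xi)=0}\tau\,\omega_{\sigma,\tau}(\gamma)=\begin{cases}-\eta_\sigma(1/\xi),&\xi\ne0,\\0,&\xi=0,\end{cases} \tag{3.7}
$$

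*and*

$$
\sum_{\tau=\pm1}\sum_\gamma\omega_{\sigma,\tau}(\gamma)\,\big(1+|T_\gamma(\xi)|\big)^{2a}\le\tfrac12\,(1+|\xi|)^{2a}. \tag{3.8}
$$

*Proof.* The number $\Delta=\Delta(\gamma)$ is a nonnegative integer. If it is positive, then $N\Delta+1$ does not divide $N\Delta$. Hence $T_\gamma(\xi)=0$ if and only if $\Delta=0$ and $\xi=sX_1$. This never happens for $\xi=0$.

For $\xi\ne0$, it happens exactly when $s$ is the sign of $\xi$, every $\beta_k$ is the exact block with $X=|\xi|$, and $\mu$ is balanced. Every word $\mu$ of length at least $J$ has exactly one factorization as in Definition 3.5. By (3.4) and (3.6), the left-hand side of (3.7) therefore equals $-\eta_\sigma(s/|\xi|)$, as required.

To prove (3.8), put $\Pi=B_1\cdots B_n$. We have $n\le\Pi$, $N\le\Pi^2$, and $1+X_1\le4\Pi^2$. The three terms of $\Delta$ are at most $4J^2\Pi^2$, $64\Pi^6$, and $48\Pi^5$, respectively. Thus $\Delta\le\Pi^7$ by (3.5), and

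$$
1+|T_\gamma(\xi)|\le(N\Delta+1)(1+X_1)(1+|\xi|)\le8\Pi^{11}(1+|\xi|)\le\Pi^{12}(1+|\xi|).
$$

It remains to bound $\sum_{\tau,\gamma}\omega_{\sigma,\tau}(\gamma)\Pi^{24a}$. We have $\omega_{\sigma,\tau}(\gamma)\le\prod_k(4K/B_k)^{|\mu_k|}$. Summing over $s$ and $\tau$, and independently over the pairs $(\mu_k,\beta_k)$, gives the bound $4\sum_{n\ge1}\delta^n$, where

$$
\delta=\sum_{B=B_0,2B_0,4B_0,\dots}32B^{5+24a}\sum_{l\ge J}\Big(\frac{12K}B\Big)^l\le64(12K)^J\sum_B\frac1B=\frac{128(12K)^J}{B_0}\le\frac19 .
$$

Since $4\delta/(1-\delta)\le1/2$, this proves (3.8). □

### 3.3. Cancelling the errors.

We can now assemble the cascade.

*Proof of Theorem* 3.1. A *chain* of depth $k\ge0$ consists of a vector $\nu\in\mathbb N^m$, certificates $\gamma_1,\dots,\gamma_k$, and signs $\sigma_1,\dots,\sigma_k$. The sign $\sigma_0$ is the one in the statement. To a chain we attach the numbers

$$
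W=2^{-|\nu|}\prod_{j=1}^k\omega_{\sigma_{j-1},\sigma_j}(\gamma_j),\qquad \xi_0=N\,D(e,\nu),\qquad \xi_j=T_{\gamma_j}(\xi_{j-1})\in N\mathbb Z .
$$

We shall evaluate the sum over all chains

$$
S(e)=\sum W\,\Phi_{\sigma_k}(\xi_k).
$$

Below, $\sum^{(k)}$ denotes summation over the chains of depth $k$. Put $M_k=\sum^{(k)}W(1+|\xi_k|)^{2a}$. Then $M_0$ is finite because $D$ is a polynomial, and (3.8) gives $M_k\le2^{-k}M_0$. By (3.3), the chains of depth $k$ contribute $P_k+Z_k+E_k$ to $S(e)$, where

$$
P_k=\sum\nolimits^{(k)}W\,C_{\sigma_k}(1+\xi_k^2)^a,\qquad Z_k=\sum\nolimits^{(k)}_{\xi_k=0}W\sigma_k,\qquad E_k=\sum\nolimits^{(k)}_{\xi_k\ne0}W\,\eta_{\sigma_k}(1/\xi_k).
$$

In each of these sums, the absolute values of the terms add up to at most a fixed multiple of $M_k$. All rearrangements are therefore justified.

Sum over the last certificate and the last sign in $Z_{k+1}$. By (3.7) we obtain

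$$
Z_{k+1}=-E_k\qquad(k\ge0).
$$

Hence $S(e)=P(e)+Z_0$, where $P(e)=\sum_kP_k$. The term $Z_0$ is the last term of (3.1). Both $S(e)$ and $P(e)$ are positive, because $C_\sigma>0$ and $\Phi_\sigma>0$ on $\mathbb R$.

We next check that $S(e)$ has the form required in (3.1). Write a chain as the word

$$
\bar\nu\,\sigma_0\,(\sigma_0\gamma_1\sigma_1)\dots(\sigma_{k-1}\gamma_k\sigma_k).
$$

Here $\bar\nu=\ell_1^{\nu_1}\dots\ell_m^{\nu_m}$, and the $\ell_j$, the signs $\sigma_j$, and the parentheses are new letters. Call each factor in parentheses a *link*. The chains form a regular language, whose indicator we denote by $\chi$. The function $W$ is a weight, obtained by a Cauchy product, a star, and pointwise multiplication by $\chi$.

On links write $T_\gamma(\xi)=\alpha\xi+\alpha'$, and extend the rational series $\alpha,\alpha'$ by zero to other words. Regard $\xi_0$ as a series supported on the chains of depth 0. Then the final value $\xi_k$ of a chain is the value of the series

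$$
(\xi_0+\chi\cdot\alpha')\cdot\alpha^* .
$$

This is a polynomial in $e$ whose coefficients are $\mathbb Q$-rational series.

Append to each chain one more letter, which selects a term of the sum (3.2) for $\Phi_{\sigma_k}$. If that term has coefficient $c$ and parameter $z$, put

$$
\omega=cW,\qquad f_e=(\xi_k-z)(\xi_k-i)^{2b-1}.
$$

Put $\omega=f_e=0$ on all other words. These series have the required form, and $\sum\omega|f_e|^p=S(e)$.

Finally, for each $e\in\mathbb N$ the number $P(e)$ is an absolutely convergent sum of a $\mathbb Q$-rational series, so it is rational. The partial sums are polynomials in $e$ of bounded degree, and they converge at every $e\in\mathbb N$. By interpolation, $P$ is a polynomial with rational coefficients. □

## 4. Decidability of the p-radius.

In this section we deduce the two theorems stated in the introduction.

### 4.1. Rational exponents.

We start with a more precise form of the negative result.

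THEOREM 4.1. *Let $p>0$ be rational and not an even integer, let $E\subset\mathbb N$ be recursively enumerable, and let $\sigma\in\{\pm1\}$. There exist an integer $d$ and an algorithm that assigns to each $e\in\mathbb N$ a pair $\mathcal M_e$ of rational $d\times d$ matrices such that*

$$
\operatorname{sign}\big(\rho_p(\mathcal M_e)-1\big)=\begin{cases}\sigma,&e\in E,\\0,&e\notin E.\end{cases}
$$

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $D$ such that $e\in E$ if and only if $D(e,\nu)=0$ for some $\nu\in\mathbb N^m$. Apply Theorem 3.1 with $\sigma_0=\sigma$. The weight $\omega$, the polynomial $P$, and the coefficients of $f_e$ are finite data independent of $e$. So from $e$ we can compute $P(e)$ and a representation of $f_e$ of fixed dimension. Proposition 2.2 then gives the required pair. □

*Proof of Theorem* 1.1. In the cases covered by (1.2), we need only compare the spectral radius of a rational matrix with 1. This is decidable by Tarski's theorem [16].

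Suppose that $p$ is not an even integer, and let $E$ be the halting set. In Theorem 4.1 with $\sigma=-1$, we have $\rho_p(\mathcal M_e)<1$ exactly when $e\in E$. With $\sigma=1$, we have $\rho_p(\mathcal M_e)\le1$ exactly when $e\notin E$. This proves (i).

Suppose now that $p$ is not an integer, so that $2p$ is not an even integer. To a real matrix $A$ associate the operator $\widetilde A:Y\mapsto AYA^T$ on symmetric matrices. It preserves the positive semidefinite cone, and it has a rational matrix if $A$ does. The map $A\mapsto\widetilde A$ is multiplicative. If symmetric matrices carry the spectral norm, then $\|\widetilde A\|=\|A\|^2$. Hence $\rho_p(\widetilde{\mathcal M})=\rho_{2p}(\mathcal M)^2$, and (ii) follows from (i) for the exponent $2p$. □

*Remark* 1. Since the p-radius can be approximated [10], the conditions $\rho_p<1$ and $\rho_p>1$ are recursively enumerable. By Theorem 4.1, both are equivalent to the halting problem when $p$ is rational and not an even integer. The same theorem shows that $\rho_p=1$ is then undecidable.

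### 4.2. Irrational exponents.

Theorem 1.2 rests on a rigidity property of irreducible families, that is, families without a common nontrivial invariant subspace. We use the existence of extremal norms [14]; see also [7, Theorem 1.1]. For an irreducible family and $1\le p<\infty$, there is a norm such that

$$
\frac1m\sum_{A\in\mathcal M}\|Ax\|^p=\rho_p^p\,\|x\|^p\quad\text{for all }x.
$$

LEMMA 4.2. *Let $\mathcal M$ be irreducible. If $\rho_p=\rho_q=1$ for some $1\le p<q<\infty$, then $\rho_r=1$ for all $r>0$.*

*Proof.* Let $\|\cdot\|$ and $\|\cdot\|'$ be extremal norms for $p$ and $q$, scaled so that $\max_{x\ne0}\|x\|/\|x\|'=1$. The set $\Omega=\{x:\|x\|=\|x\|'=1\}$ is then nonempty. For $x\in\Omega$,

$$
1=\Big(\frac1m\sum_A\|Ax\|^p\Big)^{1/p}\le\Big(\frac1m\sum_A(\|Ax\|')^p\Big)^{1/p}\le\Big(\frac1m\sum_A(\|Ax\|')^q\Big)^{1/q}=1 .
$$

Equality in the second inequality forces $\|Ax\|'=1$ for every $A\in\mathcal M$. Equality in the first then gives $Ax\in\Omega$. So $\Omega$ is invariant, and by irreducibility it spans the space. The norms of all products are therefore bounded above and bounded away from zero. □

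*Proof of Theorem* 1.2. We first describe a procedure. Its input is a rational family $\mathcal M$ and a nondegenerate closed interval $I\subset[1,\infty)$ with rational endpoints. It returns a subinterval of the same kind on which $\operatorname{sign}(\rho_p(\mathcal M)-1)$ is constant, together with that sign.

The existence of an invariant subspace of a given dimension is a first-order statement over the reals. By Tarski's theorem, we can therefore compute a block triangular form of $\mathcal M$ whose diagonal blocks are irreducible and have real algebraic entries. The p-radius is the largest of the p-radii of these blocks [13]. So it suffices to treat the blocks one after another, shrinking $I$ each time.

For an irreducible block, use (1.2) to test whether $\rho_2=\rho_4=1$. If so, Lemma 4.2 shows that the sign is 0 for every $p$. If not, the same lemma shows that $\rho_p=1$ for at most one $p\in I$. Hence there are rationals $p'<p''$ in $I$ with $\rho_{p''}<1$ or $\rho_{p'}>1$. We find such a pair by running the approximation algorithm of [10] on all candidates in parallel. Since $\rho_p$ is nondecreasing in $p$, the sign is constant and known on $[p',p'']$.

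Now enumerate all rational families as $\mathcal M_1,\mathcal M_2,\dots$, and start from a closed subinterval of the given interval. At stage $j$, apply the procedure to $\mathcal M_j$ and shrink the result to length at most $2^{-j}$. The nested intervals define a computable number $p$. To determine $\operatorname{sign}(\rho_p(\mathcal M_j)-1)$, run the construction up to stage $j$. □

## 5. Applications.

We translate Theorem 4.1 into three settings in which the p-radius is used.

### 5.1. Mean stability and the cascade algorithm.

Let $\mathcal M=\{A_0,A_1\}$. Consider the system $x_{k+1}=A_{j_k}x_k$, where the $j_k$ are independent fair bits. Consider also the self-similarity operator on $L_p([0,1],\mathbb R^d)$ defined by

$$
(\mathcal Sf)(t)=\begin{cases}A_0f(2t),&t<1/2,\\A_1f(2t-1),&t\ge1/2.\end{cases}
$$

COROLLARY 5.1. *Fix a rational $p\ge1$. For pairs of rational matrices, each of the following properties is decidable if and only if $p$ is an even integer:*

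- *$\mathbb E\|x_k\|^p\to0$ for every initial vector $x_0$;*
- *$\mathcal S^kf\to0$ in $L_p$ for every constant function $f$.*

*Proof.* For $f\equiv x_0$, both $\mathbb E\|x_k\|^p$ and $\|\mathcal S^kf\|_{L_p}^p$ equal $2^{-k}\sum_{B\in\mathcal M^k}\|Bx_0\|^p$. This tends to zero if $\rho_p<1$. Conversely, suppose that it tends to zero for all vectors of a basis. Then $2^{-k}\sum_B\|B\|^p<1$ for some $k$, and $\rho_p<1$ by submultiplicativity. Now apply Theorem 1.1. □

### 5.2. The affinity dimension.

Let $\alpha_1(A)\ge\alpha_2(A)\ge\cdots$ be the singular values of a $d\times d$ matrix $A$. For $s=k+t\le d$, with $k\in\mathbb N$ and $0<t\le1$, put $\varphi^s=\alpha_1\cdots\alpha_k\alpha_{k+1}^t$. For $s>d$ put $\varphi^s(A)=|\det A|^{s/d}$. For a family $\mathcal A$ of matrices of norm less than 1, let

$$
\mathbf P(s)=\lim_{n\to\infty}\frac1n\log\sum_{B\in\mathcal A^n}\varphi^s(B),\qquad \mathfrak s(\mathcal A)=\inf\{s>0:\mathbf P(s)<0\}.
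$$

The number $\mathfrak s(\mathcal A)$ is the *affinity dimension*, and the function $\mathbf P$ is strictly decreasing wherever it is finite. As in [10], singular matrices are allowed. The case $s=1/2$ of the next result is the problem mentioned in [10, section 2.5].

COROLLARY 5.2. *For every fixed rational $s>0$, it is undecidable whether a finite family of rational matrices of norm less than 1, not necessarily invertible, satisfies $\mathfrak s\ge s$.*

*Proof.* Write $s=k+t$ with $k\in\mathbb N$ and $t=a/b\in(0,1]$. Take the pairs $\mathcal M_e=\{A_0,A_1\}$ of Theorem 4.1 for the exponent $t$, the sign $-1$, and the halting set $E$. Compute an even integer $l$ with $l^{-b}\|A_j\|<1/2$ for $j=0,1$. Let $\mathcal A$ consist of $2^kl^a/2$ copies of each of the two matrices $\operatorname{diag}(\tfrac12I_k,\ l^{-b}A_j)$. For $0<t'\le1$,

$$
\mathbf P(k+t')=(a-bt')\log l+t'\log\rho_{t'}(\mathcal M_e).
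$$

The right-hand side is finite and convex for $t'>0$, hence continuous. At $t'=t$ it equals $t\log\rho_t(\mathcal M_e)$. Thus $\mathfrak s(\mathcal A)<s$ if $e\in E$, and $\mathfrak s(\mathcal A)=s$ otherwise. □

## 6. Conclusion.

For rational exponents, the Kronecker formula (1.2) accounts for all the cases in which the p-radius can be compared with 1 by an algorithm. This holds both for general matrices and for matrices with an invariant cone. At every other rational exponent, no exact test exists, even for two matrices of a fixed size. That size is very large, and we have not tried to estimate it. Theorem 1.2 shows that the answer depends on the arithmetic nature of $p$: decidable and undecidable exponents are both dense in $[1,\infty)$.

Our construction uses subtraction in the maps $T_\gamma$, and singular matrices in Proposition 2.2. It therefore leaves two natural subclasses untreated.

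OPEN QUESTION 1. *For a rational noninteger $p$, is $\rho_p<1$ decidable for matrices with nonnegative rational entries?*

OPEN QUESTION 2. *Does Theorem 1.1 remain true for invertible matrices?*
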